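# Reduction of Functional Linear Regression with Gaussian Errors-in-Variables to the Non-Noisy Case

Claude

*Autonomous unpublished manuscript*

**Abstract** The functional linear model is studied when $n$ curves are recorded at $p$ common points, with independent Gaussian errors on the curves and on the responses. The singular values of the matrix of noisy curves are shrunk, in the spirit of Total Least Squares. It is shown that, after a random rotation of the sample, the responses follow a linear model *without* errors-in-variables in the shrunken curves, up to an explicit error in total variation. The bound holds for every fixed design and all $n,p$. For a known noise variance, i.i.d. continuous curves satisfying a second moment condition and a continuous identifiable slope, it tends to zero as $n$ and $p$ grow at any relative speed. An unknown variance adds one explicit term. With the same accuracy, the rotated experiment is equivalent in Le Cam's sense to a Gaussian inverse problem. Its minimax risk, for any compact set of slopes and any bounded loss not depending on the design, is attained without knowing the covariance of the curves.

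**Key words** Functional Linear Model, Errors-in-Variables, Total Least Squares, Regression Calibration, Asymptotic Equivalence.

## 1 Introduction

Curves used as explanatory variables are seldom recorded exactly. A spectrum or a daily pollution profile comes as a finite list of readings, each with its own error. Most methods for regression on curves are justified for exact covariates, so that each estimator or test has to be corrected and studied again when noise is present. We ask whether the correction can be made once, on the data.

Our framework is that of Cardot, Crambes, Kneip and Sarda [2]. With $t_j=j/p$, one observes, for $i\le n$ and $j\le p$,

$$Y_i=\frac1p\sum_{j=1}^p\alpha(t_j)X_i(t_j)+\sigma\epsilon_i,\qquad W_i(t_j)=X_i(t_j)+\delta_{ij},\tag{1}$$

where $\delta_{ij}$ has variance $\sigma_\delta^2$. The curves $X_i$ are fixed and arbitrary. If they are random and independent of the errors, our statements hold conditionally on them.

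In [2], the Total Least Squares (TLS) method [9] is adapted to smoothing splines, which leads to subtracting a multiple of the identity from the empirical covariance. Upper bounds are obtained there and refined in [5]. Whether one can do better, and whether the subtraction is needed, is left open in section 4 of [2]. Much more is now known about rates. Minimax rates are given in [19, 20] for random sampling times, and by Cai and Li for trigonometric eigenfunctions (see the accounts in [6, 20]). Regression on reconstructed curves is studied in [15]. Optimal rates for prediction from noisy Gaussian covariates, with $p\asymp n$, are found in [6]. All these results concern the order of a quadratic risk. For curves observed without error, Meister [12] describes the whole experiment, by proving its equivalence to a white noise inverse problem.

Another classical approach is *regression calibration* [3, 8]. If the covariates are Gaussian with known covariance, replacing them by their conditional expectations gives an exact linear model. Whittemore [18] proposed to use Stein estimates instead, and our shrinkage is a positive-part version of the matrix rule of Efron and Morris [7]. For non-Gaussian covariates, [11] gives a related approximation in the sense of weak convergence, for a single observation and a randomly oriented coefficient.

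We show that calibration is valid in total variation for the whole sample, for arbitrary curves, and that it loses no information. To our knowledge, no result of this kind was available with errors-in-variables. Section 2 treats the case of a known covariance and identifies the equivalent Gaussian experiment. Section 3 gives the data-driven reduction and its optimality. Consequences and limits are discussed in section 4, and section 5 contains an example. The proofs are in section 6.

## 2 The case of a known covariance

Let $X$ and $W$ be the $n\times p$ matrices with entries $X_i(t_j)/\sqrt p$ and $W_i(t_j)/\sqrt p$. Put $\theta=(\alpha(t_j)/\sqrt p)_{j\le p}$ and $\nu^2=\sigma_\delta^2/p$. Then (1) is the case $d=0$ of

$$W=X+\nu G,\qquad Y=X\theta+d+\sigma\epsilon,\qquad X^\top d=0.\tag{2}$$

The fixed vector $d$ allows for a quadrature error (see section 4). Except in proposition 4, we assume

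$(H.1)$ the entries of $G$ and $\epsilon$ are independent $\mathcal N(0,1)$ variables, and $\sigma,\sigma_\delta>0$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Phi$ for the standard normal distribution function. The letters $\xi,\xi',\xi''$ denote standard Gaussian vectors, independent of everything else. The letters $c,C$ denote positive universal constants, which may change from line to line. Set

$$\Gamma=\frac1nX^\top X,\qquad \Sigma=\Gamma+\nu^2I,\qquad T=\operatorname{Tr}\Sigma,\qquad q=\theta^\top\Sigma^{-1}\theta,\qquad \eta=\nu^2q.$$

Thus $T$ is $\sigma_\delta^2$ plus the mean square of the values $X_i(t_j)$. The number $\eta\le|\theta|^2$ measures the part of the slope lying in directions where the curves vary less than the noise. Further, let

$$\beta=\Sigma^{-1}\Gamma\theta,\qquad \omega^2=\nu^2\theta^\top\beta+\frac{|d|^2}n,\qquad s^2=\sigma^2+\omega^2.\tag{3}$$

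Our bounds are expressed through

$$r=\frac{\sqrt{T\eta}}{\sigma}+\frac{\sigma_\delta^2|\theta|^2}{\sigma^2\sqrt p}+\sqrt{\frac pn}\,\frac{|d|}{\sigma}+e^{-p}.\tag{4}$$

Most procedures use the data only through the Gram matrix $(W,Y)^\top(W,Y)$. For two response vectors, let $D(Y,Y')$ be the total variation (TV) distance between the laws of the Gram matrices of $(W,Y)$ and $(W,Y')$. A matrix is determined by its Gram matrix up to a left orthogonal factor. Hence $D(Y,Y')$ is also the TV distance between the *rotated samples* $(OW,OY)$ and $(OW,OY')$, where $O$ is an independent Haar distributed orthogonal $n\times n$ matrix. Such invariance is used against incidental parameters in [4, 13].

**Theorem 1** *Under $(H.1)$, for all $n,p$ and all $X,\theta,d$ in (2),*

$$D\big(Y,\;W\beta+s\xi\big)\le Cr.\tag{5}$$

For i.i.d. Gaussian curves with population covariance $\Gamma$ and $d=0$, the vector $W\beta+s\xi$ has exactly the conditional law of $Y$ given $W$. Theorem 1 says that every design behaves in this way, up to $Cr$. This error is small under weak conditions.

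**Proposition 1** *In model (1), let $\sigma,\sigma_\delta$ be fixed, and let the $X_i$ be i.i.d. continuous curves with $\mathbb E\sup_tX_1(t)^2<\infty$. Define the operator $\mathcal Kg=\mathbb E[\langle X_1,g\rangle X_1]$ on $L^2[0,1]$. Let $\mathcal A$ be a relatively compact subset of $C[0,1]$ contained in the $L^2$ closure of the range of $\mathcal K$. Then $\sup_{\alpha\in\mathcal A}r\to0$ almost surely as $\min(n,p)\to\infty$.*

If $\mathcal K$ is injective, $\mathcal A$ can be any Sobolev ball of order $m\ge1$. No relation between $n$ and $p$ is required, and no condition on the decay or spacing of eigenvalues.

We now determine the information contained in the data. Let $d=0$ and let $\Theta\subset\mathbb R^p$ be compact. A bar denotes a supremum over $\theta\in\Theta$. Let $\mathcal E(\Gamma)$ be the experiment in which the rotated sample is observed, with parameter $\theta\in\Theta$. It depends on $X$ only through $\Gamma$. For a positive semidefinite matrix $K$, let $\mathcal G(K)$ be the experiment

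$$Z=K^{1/2}\theta+\frac{\sigma}{\sqrt n}\,\xi,\qquad\theta\in\Theta.\tag{6}$$

Regression on the true curves is equivalent to $\mathcal G(\Gamma)$ by sufficiency. Recall that the Le Cam distance $\Delta$ is the smallest TV error, uniform in $\theta$, with which each of two experiments can be simulated from the other.

**Theorem 2** *Under $(H.1)$ with $d=0$, for all $n,p,X$ and every compact $\Theta$,*

$$\Delta\big(\mathcal E(\Gamma),\mathcal G(J)\big)\le C\bar r,\qquad\text{where }J=\Gamma\Big(\Gamma+\frac{\sigma_\delta^2}{p}I\Big)^{-1}\Gamma.\tag{7}$$

When $\bar r$ is small, the whole effect of the measurement errors is therefore to replace $\Gamma$ by $J$.

## 3 Total Least Squares calibration of functional covariates

Now $\Gamma$ is unknown. Let $S=W^\top W$, and let $\hat v\ge0$ be an estimator of $\nu^2$ which is a function of $S$. If $\sigma_\delta$ is known we take $\hat v=\nu^2$. From the singular value decomposition $W=\sum_jw_ja_jb_j^\top$, with $w_j>0$, define the *calibrated curves*

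$$\widehat X=\sum_j\Big(w_j-\frac{n\hat v}{w_j}\Big)_+a_jb_j^\top.\tag{8}$$

They involve neither the responses nor a smoothing parameter. Put

$$u=\frac{\sqrt{(n+p)q}}{\sigma}\;\mathbb E|\hat v-\nu^2|,\tag{9}$$

so that $u=0$ for a known variance. Our main result is the following.

**Theorem 3** *Under $(H.1)$, for all $n,p$ and all $X,\theta,d$ in (2),*

$$D\big(Y,\;\widehat X\theta+s\xi\big)\le C(r+u).\tag{10}$$

*If $\hat v$ is the smallest eigenvalue of $S/n$, and $\gamma$ is the smallest eigenvalue of $\Gamma$, then*

$$u\le C\big(r+\gamma\sqrt{nq}/\sigma\big).\tag{11}$$

The comparison model in (10) is an ordinary Gaussian linear model. Its design $\widehat X$ is observed, its errors are i.i.d. and independent of the design, and its slope is the original one. The choice of $\hat v$ in (11) imitates TLS, with $W$ in place of $(W,Y)$.

The next result shows that nothing is lost by this reduction. Let $\ell(\theta,a)\in[0,1]$ be a measurable loss, and let $\mathcal R(K)$ be the minimax risk for $\ell$ in $\mathcal G(K)$. Decision rules may be randomized.

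**Theorem 4** *Assume $(H.1)$ and $d=0$, and let $\Theta$ be compact.*

*(a) Every rule based on $(W,Y)$, even one using $\Gamma,\sigma,\sigma_\delta$, has maximal risk at least $\mathcal R(J)-C\bar r$ over $\theta\in\Theta$ and the designs with $X^\top X=n\Gamma$.*

*(b) There is one rule, using only $\widehat X,Y,\sigma,\Theta$ and $\ell$, whose maximal risk over $\Theta$ is at most $\mathcal R(J)+C(\bar r+\bar u)$ for every design $X$.*

Finally, for a known variance and $n\ge Cp$, no other transformation of the curves improves the order in (10).

**Proposition 2** *Assume $(H.1)$ with $\sigma=\sigma_\delta=|\theta|=1$ and $d=0$. Let $p\ge C$, $n\ge Cp$ and $3/p\le\eta_0\le1$. For every measurable $F:\mathbb R^{n\times p}\to\mathbb R^{n\times p}$ there is a design with $\operatorname{Tr}\Gamma\le2$ and $\eta\le\eta_0$ such that, for all $t>0$,*

$$\mathrm{TV}\big((OW,OY),\,(OW,F(OW)\theta+t\xi)\big)\ge c\sqrt{\eta_0}.$$

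On this class of designs $r\le C\sqrt{\eta_0}$, so the two bounds match.

## 4 Some comments

(i) By theorem 3, software written for non-noisy curves can be applied to $(\widehat X,Y)$. Any probability statement valid in the fixed design Gaussian linear model then holds, for the design $\widehat X$, up to $C(r+u)$. This covers smoothing splines with generalized cross-validation, principal components regression, partial least squares, the lasso, and $t$ and $F$ tests with their confidence regions. A procedure which is not a function of the Gram matrix, such as leave-one-out cross-validation, should be applied to the rotated sample.

(ii) If $S-n\hat vI$ is positive definite, least squares on $\widehat X$ gives $(S-n\hat vI)^{-1}W^\top Y$. This is the corrected estimator of [2] without penalty. The next result says when a correction is needed.

**Proposition 3** *Under $(H.1)$,*

$$\Big|D(Y,W\theta+s\xi)-\Big\{2\Phi\Big(\frac{\sigma_\delta}{2s}\sqrt{\frac{n\eta}{p}}\Big)-1\Big\}\Big|\le Cr.$$

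In the setting of proposition 1, the noisy curves can thus be treated as exact, in the sense of $D$, if and only if $n\eta/p\to0$. Since $q\ge|\theta|^2/T$, this requires $n=o(p^2)$ for $\alpha\ne0$. The calibrated curves, with $\sigma_\delta$ known, need no such condition.

(iii) The last term in (11) vanishes when the discretized curves do not span $\mathbb R^p$. If the curves have uniformly bounded $k$-th derivatives, testing $\Gamma$ on a $k$-th order difference gives $\gamma=O(p^{-2k-1})$. For fixed variances, this term is then $O(\sqrt\eta)$ as soon as $n=O(p^{4k+1})$. The value of $k$ need not be known.

(iv) If $\mathbb EY_i=\int_0^1\alpha X_i$, projecting this mean vector on the range of $X$ puts the model in the form (2). Then $|d|/\sqrt n$ is at most the root mean square quadrature error, and the third term of (4) tends to zero when that error is $o(p^{-1/2})$. In this case $\theta$ is a vector of best quadrature weights. Theorems 1 and 3 apply to it, but proposition 1 does not.

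(v) The loss in theorem 4(b) cannot depend on the unknown $\Gamma$. A truncated prediction loss is therefore covered by theorems 2 and 4(a), but not by 4(b). We also do not prove (10) for non-Gaussian measurement errors. For those, the following weaker result transfers all $O_P$ and $o_P$ statements, even if $\eta$ does not tend to zero.

**Proposition 4** *Let the entries of $G$ be independent, centered, of variance one and uniformly sub-Gaussian, and let $\epsilon$ be an independent standard Gaussian vector. Let $d=0$ and $\hat v=\nu^2$. Along any sequence with $p\to\infty$ and $\sigma_\delta|\theta|/\sigma$ bounded, the laws of $(W,W^\top Y)$ and $(W,W^\top(\widehat X\theta+\sigma\xi))$ are mutually contiguous.*

## 5 An example

Let $p\le n$, fix $\sigma,\sigma_\delta$, and suppose that $\Gamma$ has eigenvalues $\lambda_j\asymp j^{-a}$ with $a>1$. In its eigenbasis, which is arbitrary, take $\Theta=\{\sum_jj^{2m}\theta_j^2\le1\}$ with $m>0$. Then

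$$\bar\eta=\max_j\frac{\nu^2j^{-2m}}{\lambda_j+\nu^2},\qquad\bar r=O\big(p^{-\min(1/2,\,m/a)}\big),$$

uniformly in $n$. By theorem 2, as $p\to\infty$ the rotated experiment is equivalent to observing

$$z_j=\theta_j+\sigma\Big(\frac1{n\lambda_j}+\frac{\sigma_\delta^2}{np\lambda_j^2}\Big)^{1/2}\xi_j,\qquad j\le p.$$

The degree of ill-posedness doubles at $j\asymp p^{1/a}$. The first $k$ variances add up to the order $k^{a+1}/n+k^{2a+1}/(np)$. These two terms also appear in the rates of [20] for random sampling times. Here they come, with their constants, from a description of the experiment valid for all bounded losses.

## 6 Proof of the results

### 6.1 Preliminary results

If $V_1,V_2\succeq\sigma^2I$, Pinsker's inequality gives

$$\mathrm{TV}\big(\mathcal N(m_1,V_1),\mathcal N(m_2,V_2)\big)\le\frac{|m_1-m_2|}\sigma+\frac{\|V_1-V_2\|_F}{\sigma^2}.\tag{12}$$

We use two standard bounds [17, theorems 4.4.5 and 4.6.1]. Let $N$ be an $a\times b$ matrix with independent centered sub-Gaussian entries. With probability at least $1-2e^{-t^2}$, we have $\|N\|\le C(\sqrt a+\sqrt b+t)$. If the entries have variance one, then with the same probability $\|N^\top N/a-I\|\le C\max(x,x^2)$, where $x=(\sqrt b+t)/\sqrt a$. Here $C$ depends only on the sub-Gaussian norms.

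Put $H=\Sigma^{-1/2}S\Sigma^{-1/2}/n-I$. We have

$$S-n\Sigma=\nu(X^\top G+G^\top X)+\nu^2(G^\top G-nI),\tag{13}$$

as well as $\|X(n\Sigma)^{-1/2}\|\le1$ and $\nu\|\Sigma^{-1/2}\|\le1$. For $p\le n$, let $V$ be an $n\times p$ matrix with orthonormal columns whose range contains that of $X$. Then $\|H\|\le2\|V^\top G\|/\sqrt n+\|G^\top G/n-I\|$, so that $\mathbb E\|H\|\le C\sqrt{p/n}$. For a suitable $C_0$, the event

$$\Omega=\Big\{\|G\|\le C_0\sqrt{n+p},\ \text{ and }\ \|H\|\le C_0\sqrt{p/n}\ \text{ if }p\le n\Big\}$$

satisfies $\mathbb P(\Omega^c)\le Ce^{-2p}$.

The next lemma is a form of the truncated second moment method [10].

**Lemma 1** *Let $V$ be a random vector, $E$ an event and $Q\succeq0$, with $\mathbb E[e^{\langle a,V\rangle}1_E]\le e^{a^\top Qa/2}$ for all $a$. Then*

$$\mathrm{TV}(V+\xi,\xi)\le\sqrt2\,\|Q\|_F+\sqrt{2\mathbb P(E^c)}.$$

*Proof.* We may assume $\|Q\|_F^2\le1/2$. The density of $V+\xi$ with respect to the law of $\xi$ is at least $f(x)=\mathbb E[e^{\langle x,V\rangle-|V|^2/2}1_E]$. So the distance is at most $\mathbb E(1-f(\xi))_+$. With an independent copy $(V',E')$,

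$$\mathbb Ef(\xi)^2=\mathbb E[e^{\langle V,V'\rangle}1_E1_{E'}]\le\mathbb E[e^{V^\top QV/2}1_E]=\mathbb E[e^{\langle Q^{1/2}\xi,V\rangle}1_E]\le\det(I-Q^2)^{-1/2}.$$

The last quantity is at most $1+\|Q\|_F^2$. Since $\mathbb Ef(\xi)=\mathbb P(E)$, we get $\mathbb E(1-f(\xi))^2\le\|Q\|_F^2+2\mathbb P(E^c)$. ∎

**Lemma 2** *Non-central chi-square laws satisfy $\mathrm{TV}(\chi^2_m(\lambda),\chi_m^2(\lambda'))\le|\lambda-\lambda'|/\sqrt m$.*

*Proof.* Let $f_j$ be the density of $\chi^2_j$. The density of $\chi^2_m(\lambda)$ is $\sum_k\pi_kf_{m+2k}$, with Poisson$(\lambda/2)$ weights $\pi_k$. Its derivative in $\lambda$ is $\frac12\sum_k\pi_k(f_{m+2k+2}-f_{m+2k})$. Since $f_{j+2}(x)=xf_j(x)/j$, we have $\int|f_{j+2}-f_j|\le\sqrt{2/j}$. ∎

### 6.2 Proof of theorem 1

We may assume $r\le1$. Since $\theta^\top\beta\le|\theta|^2$, this gives

$$T\eta\le\sigma^2r,\qquad\sqrt p\,\omega^2\le\sigma^2r.\tag{14}$$

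We work with the rotated sample. Thus $X=OX_0$ and $d=Od_0$, where $X_0,d_0$ are fixed and $O,G,\epsilon$ are independent. Moments of norms are computed conditionally on $O$.

Let $C_1=\max(2,4C_0^2)$. If $n\ge C_1p$, let $P$ be the projection on the range of $W$. In this case $S\succeq n\Sigma/2$ on $\Omega$. If $n<C_1p$, let $P=I_n$. In both cases $PW=W$, and the rank $k$ of $P$ is at most $\min(n,C_1p)$. The triple $(W,PY,|(I-P)Y|)$ determines the Gram matrix, so it suffices to compare such triples.

*Step 1: second moments.* Put $z=(n\Sigma)^{-1}\theta$. Then

$$\beta=X^\top Xz,\qquad\theta-\beta=n\nu^2z,\qquad|Xz|^2+n\nu^2|z|^2=q/n.\tag{15}$$

Write $Y=W\beta+e+\sigma\epsilon$, where $e=e_0-\nu G\beta$ and $e_0=d+n\nu^2Xz$. Direct calculation gives

$$\mathbb E|e|^2=|e_0|^2+n\nu^2|\beta|^2=n\omega^2,\qquad\operatorname{Var}|e|^2\le4n\omega^4.\tag{16}$$

Since $X^\top e_0=n\nu^2\beta$,

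$$W^\top e=\nu G^\top e_0-\nu X^\top G\beta-\nu^2(G^\top G-nI)\beta.$$

After multiplication by $(n\Sigma)^{-1/2}$, these three terms have mean squared norms at most $p|e_0|^2/n$, $p\nu^2|\beta|^2$ and $(p+1)\nu^2|\beta|^2$. Similarly, $W^\top d=\nu G^\top d$. If $n\ge C_1p$, then on $\Omega$ we have $|Px|^2\le2|(n\Sigma)^{-1/2}W^\top x|^2$ for all $x$. Hence

$$\mathbb E[|Pe|^21_\Omega]\le Cp\omega^2,\qquad\mathbb E[|Pd|^21_\Omega]\le Cp|d|^2/n.\tag{17}$$

If $n<C_1p$, these bounds are immediate.

The first bound need not tend to zero. We shall show instead that the main part of $Pe$ is spread over many directions, so that it is hidden by $\sigma\epsilon$.

*Step 2: a decomposition.* Let

$$b=Wz,\qquad L=(XW^\top-WX^\top)b.$$

Expanding $L=\nu(XG^\top-GX^\top)(X+\nu G)z$ and using (15), we find $e=L+R+d$, with

$$R=-\nu XG^\top Xz-\nu^2X(G^\top G-nI)z+\nu^2GX^\top Gz.$$

We have

$$\mathbb E|XG^\top Xz|^2=\|X\|_F^2|Xz|^2,\qquad\mathbb E|X(G^\top G-nI)z|^2=n\big(\|X\|_F^2|z|^2+|Xz|^2\big).$$

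The $i$-th coordinate of $GX^\top Gz$ is a Gaussian quadratic form with mean $(Xz)_i$ and variance at most $2\|X\|_F^2|z|^2$. As $\|X\|_F^2\le nT$, relation (15) gives

$$\mathbb E|R|^2\le C\nu^2\|X\|_F^2\big(|Xz|^2+n\nu^2|z|^2\big)\le CT\eta.\tag{18}$$

*Step 3: $L$ is conditionally sub-Gaussian.* The vector $L$ is a score for the action of the orthogonal group. We adapt the translation argument which shows that the score of a log-smooth density is sub-Gaussian [1, 14].

Given $W$, the matrix $O$ has density proportional to $\exp(\langle W,OX_0\rangle/\nu^2)$ with respect to Haar measure, the inner product being the Frobenius one. Fix $W$ and a vector $a$ in the range of $P$. Put $A=ba^\top-ab^\top$ and $B=\nu^2A$. The matrix $e^B$ is orthogonal, so invariance of Haar measure yields

$$\mathbb E\big[\exp\big(\langle W,(e^B-I)X\rangle/\nu^2\big)\,\big|\,W\big]=1.$$

Now $\langle W,AX\rangle=\langle a,L\rangle$ and $e^B-I-B=\int_0^1(1-t)Be^{tB}B\,dt$. The exponent is therefore at least

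$$\langle a,L\rangle-\tfrac12\nu^2\|AW\|_F\|AX\|_F.$$

On $\Omega$, both Frobenius norms are at most

$$|a||W^\top b|+|b||W^\top a|+2C_0\nu\sqrt{n+p}\,|a||b|.$$

It follows that $\mathbb E[e^{\langle a,L\rangle}1_\Omega\mid W]\le e^{a^\top Qa/2}$, where

$$Q=C\nu^2\Big\{\big(|Sz|^2+\nu^2(n+p)|b|^2\big)P+|b|^2WW^\top\Big\}.$$

By (13) and (15), $\mathbb E|Sz|^2\le|\theta|^2+CTq/n$. Next, $\mathbb E|b|^2=q/n$ and $p\nu^2\le T$, so that $\nu^2(n+p)\mathbb E|b|^2\le|\theta|^2+Tq/n$. Finally, any Gaussian vector $V$ satisfies $\mathbb E|V|^4\le3(\mathbb E|V|^2)^2$, whence $\mathbb E[|b|^2\|W\|_F^2]\le3Tq$. Altogether, with (14),

$$\mathbb E\|Q\|_F\le C\nu^2\big\{\sqrt k\,(|\theta|^2+Tq/n)+Tq\big\}\le C\big(\sqrt p\,\nu^2|\theta|^2+T\eta\big)\le C\sigma^2r.\tag{19}$$

*Step 4: the projected responses.* We have $PY=W\beta+P(L+R+d+\sigma\epsilon)$. We make three changes, each of which costs at most $Cr$ in the joint law with $W$. First, we remove $P(R+d)$, by (12) given $(O,G)$ together with (17) and (18). Second, we remove $PL$, by lemma 1 given $W$, applied to $PL/\sigma$ in the range of $P$, together with (19). Third, we replace $\sigma$ by $s$, by (12) and (14). Thus

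$$\mathrm{TV}\big((W,PY),(W,W\beta+sP\xi)\big)\le Cr.\tag{20}$$

This ends the proof if $n<C_1p$.

*Step 5: the residual.* Let $n\ge C_1p$ and $m=n-p\ge n/2$. Given $(O,G,P\epsilon)$, the variable $|(I-P)Y|^2/\sigma^2$ has law $\chi^2_m(|(I-P)e|^2/\sigma^2)$. In dimension $m$, the vector $s\xi$ has the law of $\omega\xi'+\sigma\xi$. So $s^2\chi^2_m/\sigma^2$ is a mixture of the laws $\chi^2_m(\omega^2|\xi'|^2/\sigma^2)$. By lemma 2, (16) and (17), replacing $|(I-P)Y|^2$ by an independent $s^2\chi_m^2$ variable costs at most

$$\mathbb P(\Omega^c)+\frac{\mathbb E\big[\big||e|^2-|Pe|^2-\omega^2|\xi'|^2\big|1_\Omega\big]}{\sigma^2\sqrt m}\le\mathbb P(\Omega^c)+\frac{C\omega^2(\sqrt n+p)}{\sigma^2\sqrt n}\le Cr.$$

With (20), this proves (5).

### 6.3 Proof of proposition 1

The ridge regression identity gives

$$\eta=\min_{a\in\mathbb R^n}\big\{|\theta-X^\top a/n|^2+\nu^2|a|^2/n\big\}.$$

Take $a_i=\langle X_i,g\rangle$, with $g$ in a countable dense subset of $L^2[0,1]$. By the strong law of large numbers in $C[0,1]$, almost surely $n^{-1}\sum_ia_iX_i\to\mathcal Kg$ uniformly, while $|a|^2/n$ and $T$ stay bounded. Riemann sums of continuous functions converge and $\nu\to0$. Hence $\limsup\eta\le\|\alpha-\mathcal Kg\|_{L^2}^2$, and $\eta\to0$ for each $\alpha\in\mathcal A$.

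The map $\alpha\mapsto\sqrt\eta$ is a semi-norm dominated by the supremum norm. A finite net therefore makes the convergence uniform on $\mathcal A$. The other terms of (4) are $O(p^{-1/2})$.

### 6.4 Proof of theorem 2

**Lemma 3** *There is an $n\times p$ matrix $U$, a measurable function of $W$ for given $\Sigma$, such that $\|U\|\le1$ and*

$$\zeta=\max\big(\|W\Sigma^{1/2}-\sqrt n\,U\Sigma\|,\ \|U^\top W\Sigma^{1/2}-\sqrt n\,\Sigma\|\big)$$

*satisfies $\mathbb E\zeta\le C\nu\sqrt T$.*

*Proof.* Take for $U$ a measurable minimizer of $\zeta$ over the compact set $\{\|U\|\le1\}$. The minimum is unchanged by orthogonal changes of bases. So we may assume that $X$ is rectangular diagonal, with entries $\sqrt{n\lambda_j}$ in decreasing order.

Let $N$ have independent $\mathcal N(0,1)$ entries at some positions $(i,j)$ with $i\le j$, and zeros elsewhere. Let $c_1\ge c_2\ge\dots\ge0$. The block of columns $2^l\le j<2^{l+1}$ has fewer than $2^{l+1}$ non-zero rows. Summing the squared norms of these blocks, we get

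$$\mathbb E\|N\operatorname{diag}(\sqrt{c_j})\|^2\le C\sum_l2^lc_{2^l}\le C\sum_jc_j.\tag{21}$$

Write $G=G_++G_-$, where $G_+$ keeps the entries with $i\le j$, and set $W_-=X+\nu G_-$. By (21),

$$\mathbb E\|G_+\Sigma^{1/2}\|\le C\sqrt T,\qquad\mathbb E\|G_-^\top X\|\le C\sqrt{nT}.$$

Moreover $\mathbb E\|G_-^\top G_--nI\|\le C\sqrt{np}$. For $p\le n$, this follows from the same bound for $G$ and from $\mathbb E\|G_+\|^2\le Cp$. For $p>n$, it holds because $G_-$ is supported by an $n\times n$ block. Expanding as in (13), we see that $\kappa=\|W_-^\top W_--n\Sigma\|/\sqrt n$ satisfies $\mathbb E\kappa\le C\nu\sqrt T$.

Put $M=\Sigma^{1/2}W_-^\top W_-\Sigma^{1/2}$ and $B=\sqrt n\,\Sigma$. Then $B^2-\kappa B\preceq M\preceq B^2+\kappa B$, so that

$$M\preceq(B+\kappa I/2)^2,\qquad(B-\kappa I/2)^2\preceq M+\kappa^2I/4.$$

Operator monotonicity of the square root gives $\|M^{1/2}-B\|\le\kappa$. The polar factor $U_0$ of $W_-\Sigma^{1/2}$ satisfies $W_-\Sigma^{1/2}=U_0M^{1/2}$ and $U_0^\top W_-\Sigma^{1/2}=M^{1/2}$. Therefore $\zeta\le\kappa+\nu\|G_+\Sigma^{1/2}\|$. ∎

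We apply lemma 3 to the vector $\Sigma^{-1/2}\beta$, whose squared norm is at most $q$. Since $\Sigma^{1/2}\beta=J^{1/2}\theta$, we obtain for all $\theta$

$$|W\beta-\sqrt n\,UJ^{1/2}\theta|\le\zeta\sqrt q,\qquad|U^\top W\beta-\sqrt n\,J^{1/2}\theta|\le\zeta\sqrt q,\tag{22}$$

and $\sqrt{\bar q}\,\mathbb E\zeta\le C\sigma\bar r$. By theorem 1, it suffices to compare $\mathcal G(J)$ with the observation of $(W,Y^*)$, where $W$ is rotated and $Y^*=W\beta+s\xi$.

From $(W,Y^*)$, form $U^\top Y^*+\sigma(I-U^\top U)^{1/2}\xi'$. Given $W$, its law is $\mathcal N(U^\top W\beta,\sigma^2I+\omega^2U^\top U)$. By (12) and (22), it is within $C\bar r$ of the law of $\sqrt n\,Z$.

Conversely, start from $Z=J^{1/2}\theta+\sigma\xi/\sqrt n$. Simulate $W$, whose law does not depend on $\theta$, and let $P$ be the projection on its range. Let $\hat\theta$ minimize $|Z-J^{1/2}\vartheta|$ over $\vartheta\in\Theta$, and put $\hat s^2=\sigma^2+\nu^2\hat\theta^\top\Sigma^{-1}\Gamma\hat\theta$. Return $W$ and

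$$P\big\{\sqrt n\,UZ+\sigma(I-UU^\top)^{1/2}\xi'\big\}+\hat s\,(I-P)\xi''.$$

We have $|J^{1/2}(\hat\theta-\theta)|\le2\sigma|\xi|/\sqrt n$ and $\Sigma^{-1}\Gamma=J^{1/2}\Sigma^{-1/2}$. Hence

$$|\hat s^2-s^2|\le\nu^2|J^{1/2}(\hat\theta-\theta)|\,|\Sigma^{-1/2}(\hat\theta+\theta)|\le4\nu^2\sigma|\xi|\sqrt{\bar q/n}.$$

By (12), applied given $(Z,W,\xi')$ in the range of $I-P$, replacing $\hat s$ by $s$ costs at most $4\nu^2\sqrt{p\bar q}/\sigma\le4\bar r$. The law of the output given $W$ is then

$$\mathcal N\big(\sqrt n\,PUJ^{1/2}\theta,\ s^2I-\omega^2P\big).$$

By (12) and (22), its mean distance from $\mathcal N(W\beta,s^2I)$ is at most $C\bar r$. This proves (7).

### 6.5 Proof of theorem 3

We first show that, on $\Omega$,

$$\zeta':=\|(\widehat X-W\Sigma^{-1}\Gamma)\Sigma^{1/2}\|\le C\big(\sqrt p\,\nu^2+\sqrt{n+p}\,|\hat v-\nu^2|\big).\tag{23}$$

Let $f(x)=\min(1,n\hat v/x)$, with $f(0)=1$. Then $\widehat X=W-Wf(S)$, and the matrix in (23) equals

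$$\nu^2W\Sigma^{-1/2}-Wf(S)\Sigma^{1/2}.$$

On $\Omega$ we have $\|W\Sigma^{-1/2}\|\le\sqrt n+\|G\|\le C\sqrt{n+p}$ and $n\Sigma\preceq2S+C(n+p)\nu^2I$. Since $xf(x)\le n\hat v$ and $xf(x)^2\le n\hat v$,

$$\|Wf(S)\Sigma^{1/2}\|^2\le2n\hat v^2+C(n+p)\nu^2\hat v\le C(n+p)(\hat v+\nu^2)^2.\tag{24}$$

This proves (23) for $p>n$.

For $p\le n$, we use $\Sigma^{1/2}=S\Sigma^{-1/2}/n-\Sigma^{1/2}H$ to rewrite the matrix as

$$W\{\nu^2I-Sf(S)/n\}\Sigma^{-1/2}+Wf(S)\Sigma^{1/2}H.$$

The eigenvalues of $Sf(S)/n$ are those of $S/n$ truncated at $\hat v$, and $S/n\succeq(1-\|H\|)\nu^2I$. So the matrix in braces has norm at most $|\hat v-\nu^2|+\nu^2\|H\|$. It commutes with $S$, so the norm of the first term is at most this number times $\|W\Sigma^{-1/2}\|$. The second term is bounded by means of (24). Thus (23) holds.

Now $|\widehat X\theta-W\beta|\le\zeta'\sqrt q$ and $\nu^2\sqrt{pq}\le\sqrt{T\eta}$. Applying (12) given $W$, we obtain $D(W\beta+s\xi,\widehat X\theta+s\xi)\le C(r+u)$. Theorem 1 then gives (10).

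For (11), if $p>n$ then $\hat v=0$ and $u\le\sqrt2\,r$. If $p\le n$, then

$$|\hat v-\gamma-\nu^2|\le\|H\|(\gamma+\nu^2),$$

so that $\mathbb E|\hat v-\nu^2|\le C(\gamma+\nu^2\sqrt{p/n})$, and (11) follows.

### 6.6 Proof of theorem 4

The maximal risk over the designs $OX$ is at least the risk averaged over $O$, which is a risk in $\mathcal E(\Gamma)$. Hence (a) follows from theorem 2.

For (b), put $\hat J=\widehat X^\top\widehat X/n$. For fixed $W$, the experiment $\mathcal G(\hat J)$ is equivalent to observing $\widehat X\theta+\sigma\xi$. Both inequalities (22) hold with $\widehat X\theta$ and $\zeta+\zeta'$ in place of $W\beta$ and $\zeta$. Multiplying by $U$ or $U^\top$ and adding Gaussian noise to restore the covariance, we find

$$|\mathcal R(\hat J)-\mathcal R(J)|\le\Delta\big(\mathcal G(\hat J),\mathcal G(J)\big)\le(\zeta+\zeta')\sqrt{\bar q}/\sigma.$$

By lemma 3, (23) and $\mathcal R\le1$, it follows that $\mathbb E\mathcal R(\hat J)\le\mathcal R(J)+C(\bar r+\bar u)$.

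For each $K$, choose a rule $\varphi_K$ with maximal risk at most $\mathcal R(K)+e^{-p}$ in $\mathcal G(K)$. The laws (6) are continuous in $K$ for the TV distance, uniformly on $\Theta$. So this choice can be made constant on the cells of a countable Borel partition. Write $\widehat X=\sqrt n\,V\hat J^{1/2}$ for the polar decomposition, and apply $\varphi_{\hat J}$ to

$$n^{-1/2}\big\{V^\top Y+\sigma(I-V^\top V)\xi'\big\}.$$

This rule depends on the data only through the Gram matrix. By theorem 3, we may replace $Y$ by $\widehat X\theta+s\xi$ at cost $C(\bar r+\bar u)$. Given $W$, the displayed vector is then within $\sqrt p\,\omega^2/\sigma^2\le\bar r$ of the observation in $\mathcal G(\hat J)$. The risk is therefore at most $\mathbb E\mathcal R(\hat J)+C(\bar r+\bar u)$, which proves (b).

### 6.7 Proof of proposition 2

The obstruction is the cost of learning an eigenvector, which also appears in the lower bound of [6] for prediction. Here $\nu^2=1/p$. Put $\lambda=3\nu^2/\eta_0\in[3\nu^2,1]$ and $h^2=c_0/(n\lambda)$, with a small constant $c_0$.

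By the Varshamov–Gilbert bound [16], there are $M\ge e^{cp}$ unit vectors $w\perp\theta$ at mutual distances at least $1/2$. For each of them let

$$v=\sqrt{1-h^2}\,\theta+hw,\qquad X=\sqrt\lambda\,gv^\top,\qquad g\sim\mathcal N(0,I_n).$$

Outside a set of values of $g$ of probability $2e^{-cn}$, we have $1/2\le|g|^2/n\le2$. Then $\operatorname{Tr}\Gamma\le2$ and $\eta\le2\nu^2/\lambda+h^2\le\eta_0$.

After averaging over $g$, the sample is rotation invariant and the rows of $W$ are i.i.d. $\mathcal N(0,\nu^2I+\lambda vv^\top)$. Given $W$, we have $Y\sim\mathcal N(W\beta_v,s_v^2I)$, where

$$\beta_v=\frac{\lambda}{\lambda+\nu^2}\langle v,\theta\rangle v,\qquad s_v^2\le2.$$

The vectors $\beta_v$ are $ch$-separated. With probability at least $1-2e^{-cn}$, the smallest singular value of $W$ is at least $\nu\sqrt n/2$. The vectors $W\beta_v$ are then $c\sqrt{\eta_0}$-separated, because $n\nu^2h^2=c_0\eta_0/3$.

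The Kullback divergence from the law of $W$ to the law obtained with $v=\theta$ is

$$\frac{n\lambda^2h^2}{2\nu^2(\lambda+\nu^2)}\le\frac{c_0p}2.$$

By Fano's inequality, any estimator of $v$ from $W$ has mean error probability at least $1-(c_0p/2+\log2)/\log M\ge1/2$. Apply this to the minimizer of $|W\beta_v-F(W)\theta|$. For some $v$, we get $|W\beta_v-F(W)\theta|\ge c\sqrt{\eta_0}$ with probability at least $1/3$.

Let $a(W)$ be a unit vector in the direction of $W\beta_v-F(W)\theta$, arbitrary if this difference is zero. The event $\{\langle a(W),Y-F(W)\theta\rangle>0\}$ has probability

$$\mathbb E\,\Phi\big(|W\beta_v-F(W)\theta|/s_v\big)\ge\tfrac12+c\sqrt{\eta_0}.$$

Since $e^{-cn}$ is negligible compared with $\sqrt{\eta_0}\ge\sqrt{3/p}$, the same bound holds, with a smaller $c$, for the rotated sample of some admissible fixed $g$. Under each comparison law the event has probability exactly $1/2$. This proves the proposition.

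### 6.8 Proof of proposition 3

Put $V=W(\theta-\beta)=\nu^2W\Sigma^{-1}\theta$. Conditioning on the rotated design gives

$$D(W\beta+s\xi,W\theta+s\xi)=\mathbb E\big[2\Phi(|V|/2s)-1\big].$$

The vector $V$ is Gaussian, with $\mathbb E|V|^2=\sigma_\delta^2n\eta/p$ and covariance at most $\nu^2\eta I$. The Gaussian Poincaré inequality gives $\operatorname{Var}|V|\le\nu^2\eta$. Hence

$$\mathbb E\big||V|-(\mathbb E|V|^2)^{1/2}\big|\le2\nu\sqrt\eta\le2\sigma r.$$

As $\Phi$ is Lipschitz, the result follows from theorem 1.

### 6.9 Proof of proposition 4

Constants may now depend on the sub-Gaussian norms. The bound on $\mathbb P(\Omega^c)$ remains valid. Indeed, for the matrix $V$ of section 6.1, each $x^\top V^\top Gy$ with $|x|=|y|=1$ is sub-Gaussian, so that $\|V^\top G\|$ is bounded by the usual net argument. The proof of (17) uses only moments up to order four, and the proof of (23) is deterministic on $\Omega$. With $P$ the projection on the range of $W$, we obtain

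$$\mathbb E\big[|P(X-\widehat X)\theta|^21_\Omega\big]\le C(p\omega^2+p\nu^4q)\le C\sigma_\delta^2|\theta|^2.$$

Given $W$, the vectors $PY$ and $P(\widehat X\theta+\sigma\xi)$ are Gaussian with covariance $\sigma^2P$, and their means differ by $O_P(\sigma)$. The log-likelihood ratio is therefore tight under both laws, which gives mutual contiguity.
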